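\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Nc}{\overline{\mathcal{N}}}
\DeclareMathOperator{\supp}{supp}

\title{Estimating direct effects on arbitrary undirected networks when units share an unknown interference function}
\author{Claude}
\date{Autonomous unpublished manuscript}

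\begin{document}
\maketitle

\begin{abstract}
A standard way to remove network interference is to compare treated and control units that have the same number of treated neighbors.
Such units need not exist, because one allocation determines both the treatments and the numbers being matched.
We determine, up to logarithmic factors, how many matches a design can produce on every undirected network.
Suppose that direct and interference effects are additive, that units share an arbitrary unknown function of the number of treated neighbors, and that unit-level deviations have scale $\sigma$ and are weakly correlated under a prior, as they are under any exchangeable prior.
Let $t$ be the largest number of the $n$ units that have the same closed neighborhood.
The minimax integrated mean square error for the average direct effect, over all designs and estimators, is $\sigma^2/(n-t)$ up to a factor of order $\log^2(n-t+1)$.
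It is of exact order $\sigma^2/n$ when $t$ is bounded and the network is not complete.
No sparsity, smoothness or bound on the shared function is needed.
For bounded $t$ we also construct a design and a linear estimator that is exactly unbiased under arbitrary heterogeneity of the additive effects.
Its integrated variance is $O(\log n/n)$ when the shared baseline and direct effect have bounded second moments.
The proofs rest on a combinatorial switching lemma, derived from a maximal inequality on the Boolean cube.\\
{\bf Keywords}: causal inference, network interference, exact matching, optimal design, unbiased estimation, minimum integrated variance
\end{abstract}

\section{Introduction}

In experiments on villages, classrooms and online platforms, the effect of a unit's treated neighbors can be much larger than the effect of its own treatment.
The form of this interference is seldom known, and it may involve thresholds, saturation or reversals.
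An analyst who is interested in the direct effect can avoid modeling it by comparing only units with the same number of treated neighbors, called the treated degree.

\citet{SA} developed an estimation theory for this setting, in which one chooses the linear unbiased estimator with the smallest variance averaged over a prior.
The best estimators in their simulations were the one derived from a prior with nearly equal parameters across units, and the difference of means stratified by treated degree.
Their optimality result for the latter needs a vertex transitive network and a symmetric design, and gives no rate.
They leave open the joint choice of design and weights.
This raises two questions:
(i) On which networks can a design cancel an arbitrary shared interference function, and with what precision?
(ii) Can this be done while remaining exactly unbiased if the interference function is not shared after all?

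For undirected networks, the answers depend on one simple feature.
Call two units twins if they have the same closed neighborhood.
Let $t$ be the size of the largest class of twins and $\kappa$ the number of classes.
We assume additive direct and interference effects.
We consider priors under which the deviations from the shared parameters have scale $\sigma$ and are weakly correlated (Definition~\ref{def:prior}).

For the first question, we prove that on every undirected network other than the complete graph, the minimax integrated risk $R$ over all designs and estimators satisfies
\[
\frac{\sigma^2}{n-t}\;\le\; R\;\le\; C\sigma^2\min\left\{\frac1\kappa,\ \frac{\log^2(n-t+1)}{n-t}\right\},
\]
with $C$ an absolute constant.
Thus every network without twins admits the parametric rate, however dense or irregular it is.
Consistent estimation is possible if and only if $n-t\to\infty$.

For the second question, we construct on every undirected network a design and a linear estimator that is unbiased under arbitrary heterogeneity and cancels the shared function on each allocation.
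When the shared baseline and direct effect have bounded second moments, its integrated variance is $O\{(t/n)\log(2n/t)\}$.
Without twins this is within a logarithm of the best possible, so no symmetry of the network is needed.
Our constants are absolute but very large, and we do not know whether the logarithms can be removed.

Section~\ref{sec:background} reviews related work and the potential outcomes model.
Section~\ref{sec:setup} introduces the priors and reduces the first question to a problem about graphs.
Section~\ref{sec:minimax} gives the minimax bounds and the lemma behind them, and Section~\ref{sec:unbiased} treats unbiased estimation.
Section~\ref{sec:disc} discusses what remains open.
The longer proofs are in the appendices.

\section{Background}\label{sec:background}

The closest earlier work is that of \citet{JPV}.
They seek allocations, called perfect quasi-colorings, in which every treated unit is matched with a control having the same numbers of treated and untreated neighbors.
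They show that these need not exist, even on a hexagon, and turn to approximate balance under a Lipschitz condition on the interference.
We keep the matches exact, match on the treated degree alone, and ask how many can be guaranteed.
Matching under interference is also studied by \citet{Awan} and by \citet{Du}, who assume that the required matches are available.

Parametric rates for direct effects are known for bounded degrees \citep{SAH}.
On dense networks they are known for smooth outcome functions, when the network is drawn from a graphon \citep{LW} or belongs to a convergent sequence \citep{PW}.
For arbitrary neighborhood interference, \citet{KPDH} obtain variance of order $\lambda/n$, where $\lambda$ is the largest eigenvalue of a conflict graph.
\citet{KHS} and \citet{KA} study minimax risks over all designs and estimators, and the latter show that unbiasedness can cost a factor of order $\sqrt n$.
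These results bound the size of the relevant potential outcomes, and most allow worst-case heterogeneity.
We average the heterogeneity over a prior and leave the shared function unrestricted, so neither kind of result contains the other.
Strategies that are both design unbiased and exact under a working model have a counterpart in balanced sampling \citep{NT}.
There the variables to be balanced are fixed before the sample is drawn.

Our proofs borrow three ideas: the maximal inequality for Markov semigroups \citep{Stein,Rota}, the separation of $m$ sets by $m-1$ points \citep{Bondy}, and the isolation of one element by sampling at a random dyadic rate, familiar from radio networks \citep{BGI}.
Repeated degrees in induced subgraphs are studied by \citet{CY}, who ask for many vertices of one degree.
We need many pairs, whose degrees may differ from pair to pair.

\subsection{Potential outcomes framework}

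The units $[n]=\{1,\dots,n\}$ are the vertices of a known undirected simple graph $g$.
Unit $i$ has neighborhood $\mathcal N_i$ and closed neighborhood $\Nc_i=\mathcal N_i\cup\{i\}$.
For an allocation $\bz\in\{0,1\}^n$ write $\bz(A)=\sum_{k\in A}z_k$, so that the treated degree is $d_i^{\bz}=\bz(\mathcal N_i)$.
The $i$th coordinate vector is $\be_i$.

We use the model that \citet{SA} call SANIA,
\begin{equation}\label{eq:sania}
Y_i(\bz)=\alpha_i+\beta_iz_i+\Gamma_i(d_i^{\bz}),\qquad \Gamma_i(0)=0,
\end{equation}
and the estimand is $\bar\beta=n^{-1}\sum_i\beta_i$.
A design $p$ is a distribution on allocations.
An estimator is any measurable function of the realized allocation and outcomes.
A linear unbiased estimator (LUE) has the form $\bw(\bz)^TY(\bz)$ and satisfies $\sum_{\bz}p(\bz)\bw(\bz)^TY(\bz)=\bar\beta$ for all values of the parameters in~\eqref{eq:sania}.

\section{Twins, Priors and Overlap}\label{sec:setup}

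\subsection{Notation}

Units $i$ and $j$ are \emph{twins} if $\Nc_i=\Nc_j$.
This is an equivalence relation whose classes are cliques.
There are $\kappa$ classes and the largest has $t$ units, so $\kappa\ge n/t$.
The network is \emph{twin-free} if $t=1$.
Non-adjacent units are never twins, even when they have the same neighbors.

For an allocation $\bz$, let $n_{1,d}$ and $n_{0,d}$ count the treated and control units of treated degree $d$.
Define
\[
M(\bz)=\sum_d\min(n_{0,d},n_{1,d}),\qquad
J(\bz)=\sum_d\frac{n_{0,d}\,n_{1,d}}{n_{0,d}+n_{1,d}},
\]
summing over the treated degrees that occur.
We call $M(\bz)$ the \emph{overlap}.
It is the largest number of disjoint treated--control pairs that agree in treated degree.
Twins with different treatments have treated degrees that differ by one, so every such pair has a member outside the largest class.
Hence
\begin{equation}\label{eq:JM}
M(\bz)/2\le J(\bz)\le M(\bz)\le n-t .
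\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{Core Assumption}

\begin{definition}[Shared interference]\label{def:prior}
Let $\sigma>0$.
A prior $\pi$ on the parameters in~\eqref{eq:sania} belongs to $\Pi_\sigma$ if there are random numbers $\alpha,\beta$ and a random function $\Gamma$, with $\Gamma(0)=0$, such that the deviations
$\epsilon_i(\bz)=Y_i(\bz)-\alpha-\beta z_i-\Gamma(d_i^{\bz})$
satisfy
\[
\Ex_\pi\big[\epsilon(\bz)\epsilon(\bz)^T\big]\preceq\sigma^2I\quad\text{for every }\bz,
\qquad\text{and}\qquad \Ex_\pi(\bar\beta-\beta)^2\le\sigma^2/n .
\]
\end{definition}

Nothing is assumed about the size or shape of $\Gamma$.
The class contains the ``Equal'' prior of \citet{SA}, where $\beta_i=\beta$, $\Gamma_i=\Gamma$ and $\alpha_i=\alpha+\epsilon_i$ with independent noise of variance $\sigma^2$.

\begin{remark}
Suppose that the triples $(\alpha_i,\beta_i,\Gamma_i)$ are exchangeable, with each $\Gamma_i$ defined on $\{0,\dots,n-1\}$.
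Take $\alpha,\beta,\Gamma$ to be their averages over the units, and suppose that the deviations have second moments at most $\sigma^2/2$ at every treatment and treated degree.
At a fixed treatment and treated degree the deviations sum to zero over the units.
By exchangeability, the off-diagonal entries of $\Ex_\pi[\epsilon(\bz)\epsilon(\bz)^T]$ are therefore at most $\sigma^2/\{2(n-1)\}$ in absolute value.
Bounding the row sums shows that $\pi\in\Pi_\sigma$.\qed
\end{remark}

The integrated mean square error of a design and an estimator is $\sum_{\bz}p(\bz)\Ex_\pi(\hat\beta-\bar\beta)^2$.
For a LUE this is the integrated variance.
The minimax risk is
\[
R(g)=\inf_{p,\hat\beta}\ \sup_{\pi\in\Pi_\sigma}\ \sum_{\bz}p(\bz)\,\Ex_\pi\big(\hat\beta(\bz,Y(\bz))-\bar\beta\big)^2 ,
\]
where the estimator need not be linear or unbiased.

\subsection{Reduction to Overlap}

When $J(\bz)>0$, the \emph{stratified naive estimator} has weights
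\[
w_i(\bz)=\frac1{J(\bz)}\left(z_i-\frac{n_{1,d}}{n_{0,d}+n_{1,d}}\right),\qquad d=d_i^{\bz}.
\]
It is the least squares coefficient of the treatment in a regression with one intercept for each treated degree.

\begin{proposition}\label{prop:reduce}
For $\pi\in\Pi_\sigma$, the stratified naive estimator has integrated mean square error at most $9\sigma^2/\{4J(\bz)\}$ at the allocation $\bz$.
Conversely, $R(g)\ge\sigma^2/\max_{\bz}J(\bz)$.
\end{proposition}

\begin{proof}
The weights sum to zero at each treated degree, $\bw^T\bz=1$ and $\|\bw\|_2^2=1/J$.
The error is therefore $\bw^T\epsilon(\bz)+\beta-\bar\beta$, whose root mean square is at most $\sigma J^{-1/2}+\sigma n^{-1/2}$.
Since $J\le n/4$, the first claim follows.

For the second, take $\beta_i=\beta$, $\Gamma_i=\Gamma$ and $\alpha_i=\alpha+\epsilon_i$.
Let each $\epsilon_i$ be $N(0,\sigma^2)$, and let $\beta$ and $\alpha+\Gamma(d)$, $0\le d<n$, be $N(0,\tau^2)$, all independently.
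If $X$ is the matrix of treated degree indicators at $\bz$, the posterior precision of $\beta$ is
$\tau^{-2}+\bz^T(\sigma^2I+\tau^2XX^T)^{-1}\bz$.
This tends to $J(\bz)/\sigma^2$ as $\tau\to\infty$.
The integrated risk of any design and estimator is at least the smallest of the finitely many posterior variances.
\end{proof}

\section{Minimax Estimation}\label{sec:minimax}

\subsection{Overlap in Arbitrary Networks}

On the complete graph the overlap is always zero and $R(g)=\infty$.
On every other network the bound $M(\bz)\le n-t$ is nearly attained.
Fix $q=10^{-3}$.
For $T\subseteq[n]$, let $\mu_T$ be the design that treats the units of $T$ independently with probability $q$ and treats no others.
We write $\{0,1\}^T$ for its support.

\begin{theorem}\label{thm:overlap}
Let $g$ be an undirected network that is not complete.
\begin{enumerate}
\item There is a set $T$, equal to $[n]$ if $g$ is twin-free, such that $\mu_T\{\bz:M(\bz)\ge c\kappa\}\ge c$.
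\item Some allocation has $M(\bz)\ge c(n-t)/\log^2(n-t+1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:overlap}.
Combining it with \eqref{eq:JM} and Proposition~\ref{prop:reduce} gives the answer to our first question.

\begin{theorem}\label{thm:minimax}
For every undirected network that is not complete, the minimax risk over $\Pi_\sigma$ satisfies
\[
\frac{\sigma^2}{n-t}\le R(g)\le C\sigma^2\min\left\{\frac1\kappa,\ \frac{\log^2(n-t+1)}{n-t}\right\}.
\]
The upper bound is achieved by the stratified naive estimator under a suitable design.
In particular, $\sigma^2/n\le R(g)\le C\sigma^2t/n$, and for fixed $\sigma$ the risk tends to zero along a sequence of networks if and only if $n-t\to\infty$.
\end{theorem}

For a twin-free network the design is simple: draw Bernoulli allocations until the overlap is at least $cn$.
The expected number of draws is bounded by an absolute constant.
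\citet{SA} suggested rerandomizing for balance in the treated degrees, and the theorem shows that this version of it is rate optimal.

\begin{example}[Complete graph minus a perfect matching]
This network is twin-free.
Let $Y_i=\Gamma(d_i^{\bz})$ with $\Gamma(d)=(-1)^{\lfloor d/2\rfloor}-1$, so that $\bar\beta=0$, and assign treatments by fair coins.
Suppose that $K$ units are treated.
In the Horvitz--Thompson estimator $(2/n)\sum_i(2z_i-1)Y_i$, the non-adjacent pairs with one treated member cancel.
The other pairs contribute $\{\Gamma(K-2)-\Gamma(K)\}/2+o_P(1)$, whose absolute value tends to one.
So this estimator is inconsistent even for bounded shared interference, on a network where $R(g)$ has order $\sigma^2/n$.\qed
\end{example}

\subsection{Switches}

The basic object in our proofs is a pair of allocations in which a few units keep a common treated degree while their own treatments change.

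\begin{definition}[Switch]
A switch $s=(\by,\by',\bu)$ consists of two allocations and a vector $\bu=\be_i-\be_j$ or $\bu=2\be_j-\be_i-\be_l$, with distinct indices, such that
\begin{enumerate}
\item there is a $d$ with $d_k^{\by}=d_k^{\by'}=d$ for all $k\in\supp\bu$;
\item $\bu^T\by=1$ and $\bu^T\by'=-1$;
\item $a_k(s):=u_k(y_k-y_k')\ge0$ for all $k$.
\end{enumerate}
\end{definition}

For all values of the parameters in~\eqref{eq:sania},
\begin{equation}\label{eq:switch}
\bu^TY(\by)-\bu^TY(\by')=\sum_ka_k(s)\beta_k,\qquad\text{and}\qquad\sum_ka_k(s)=2 .
\end{equation}
If the parameters are equal across units, then $\bu^TY(\by)$ and $-\bu^TY(\by')$ each equal $\beta$.
A switch thus cancels shared interference within each allocation, and unit-specific interference between the two.
The next lemma says that switches survive the removal of any small set of allocations for each unit.

\begin{lemma}[Switching lemma]\label{lem:switch}
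There is an absolute constant $\eta>0$ with the following property.
Let $S\subseteq T\subseteq[n]$ satisfy $|S|\ge9$ and $|T|\le8|S|$, and suppose that the sets $\Nc_i\cap T$, $i\in S$, are distinct.
For $i\in S$ let $E_i\subseteq\{0,1\}^T$ satisfy $\mu_T(E_i)\le\eta$.
Then there is a switch with $\supp\bu\subseteq S$ and $\by,\by'\in\{0,1\}^T\setminus E_i$ for every $i\in\supp\bu$.
\end{lemma}

The proof is in Appendix~\ref{app:switch}.
By the pigeonhole principle, many pairs of controls share a treated degree.
Such a pair can usually be turned into a switch by redrawing treatments at a rate inversely proportional to the distance between the two neighborhoods.
The rate depends on the pair, and the pair depends on the allocation.
A maximal inequality controls all rates at once, which is why $\eta$ does not depend on $n$.

\section{Minimum Integrated Variance Estimation}\label{sec:unbiased}

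\subsection{Joint Choice of Design and Weights}

The stratified naive estimator is in general biased when the parameters differ across units.
By~\eqref{eq:switch}, the bias disappears if the design and weights are assembled from switches that together cover every unit equally.

\begin{theorem}\label{thm:unbiased}
Let $g$ be an undirected network.
\begin{enumerate}
\item There are a design and a LUE of $\bar\beta$, depending only on $g$, with the following properties.
The estimate is unchanged when the same function, vanishing at zero, is added to every $\Gamma_i$.
For every $\sigma>0$ and $\pi\in\Pi_\sigma$, the integrated variance is at most
\[
\frac{Ct}{n}\left\{\sigma^2\log\frac{2n}{t}+\Ex_\pi(2\alpha+\beta)^2\right\}.
\]
\item Suppose that $g$ is twin-free and $36/n\le\delta\le1/2$.
There are numbers $\lambda_i\in[0,1]$, equal to one for all but at most $\delta n$ units, a design, and a linear estimator that is unbiased for $\sum_i\lambda_i\beta_i/\sum_i\lambda_i$ for all parameters in~\eqref{eq:sania}.
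Its integrated variance is at most $C\sigma^2\log(1/\delta)/n$ for every $\pi\in\Pi_\sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unbiased}.
For a lower bound, unbiasedness forces the weights of the treated units to sum to $1$ on average over the design, and those of the controls to $-1$.
So every LUE has $\sum_{\bz}p(\bz)\|\bw(\bz)\|_2^2\ge4/n$.
Consider the Equal prior with standard normal $\alpha$ and $\beta$.
On every twin-free undirected network, the minimum integrated variance over designs and weights then lies between
\[
\frac{4\sigma^2}{n}\qquad\text{and}\qquad\frac{C\{\sigma^2\log(2n)+1\}}{n},
\]
whatever the prior variances of the interference effects.

\begin{remark}
Suppose that additivity fails, so that $Y_i$ is an arbitrary function of $(z_i,d_i^{\bz})$.
Then \eqref{eq:switch} holds with $\beta_k$ replaced by the direct effect for unit $k$ at treated degree $d$.
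The estimator in part 1 is then unbiased for the average over units of a convex combination of each unit's direct effects.
The coefficients are known and depend only on $g$.\qed
\end{remark}

\subsection{Examples Showing the Role of the Assumptions}

\begin{example}[Large twin classes make unbiasedness costly]\label{ex:cost}
Take a clique of $n/2$ units together with $n/2$ isolated units.
Here $\kappa>n/2$, so $R(g)$ has order $\sigma^2/n$.
Consider priors with $\beta_i=0$, independent $N(0,\sigma^2)$ baselines, and shared independent $\Gamma(d)\sim N(0,\tau^2)$ for $d\ge1$.
A LUE has bounded integrated variance as $\tau\to\infty$ only if, on the support of the design, its weights sum to zero at each positive treated degree.

When two or more members of the clique are treated, they are the only units at their treated degree, which is positive.
So the total weight on the treated members of the clique is always either zero or the weight of a single unit.
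Unbiasedness requires this total to have mean $1/2$.
The integrated variance is therefore at least $\sigma^2/4$.
Unbiasedness costs a factor of order $n$ here, and the factor $t$ in Theorem~\ref{thm:unbiased} cannot be dropped.\qed
\end{example}

\begin{example}[Strongly correlated deviations]\label{ex:corr}
For $r\ge2$, take a clique indexed by $a\in\{0,1\}^r$ and $r$ further units, and join unit $l$ to $a$ when $a_l=1$.
This network is twin-free.
Use the prior in the proof of Proposition~\ref{prop:reduce}, except that $\epsilon_a=\sum_l\xi_la_l$, where $\xi_l\sim N(0,1/r)$ and $\epsilon_l\sim N(0,1)$ are independent.
Every deviation has variance at most one.

Fix an allocation that treats $K$ members of the clique, and let $\phi(d)$ be $d-K$ truncated to $[-1,r]$.
Add $1$ to $\beta$ and $\phi(d)$ to each $\alpha+\Gamma(d)$.
Subtract $z_l$ from $\xi_l$ and $z_l+\phi(d_l^{\bz})$ from $\epsilon_l$.
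No observed outcome changes, because $d_a^{\bz}=K-z_a+\sum_la_lz_l$.
The squared Mahalanobis length of this shift is at most $r^2+r(r+1)^2+o(1)$ as $\tau\to\infty$, and the posterior variance of $\beta$ is at least its reciprocal.
The worst-case risk of every design and estimator is thus at least $(r+1)^{-3}$, which has order $1/\log^3n$.
So the matrix bound in Definition~\ref{def:prior} cannot be replaced by a bound on its diagonal.\qed
\end{example}

\begin{example}[Directed networks]
Take two cliques of $n/2$ units, and direct an edge from every unit of the first to every unit of the second.
If $K$ and $K'$ units are treated in them, the treated units have treated degrees $K-1$ and $K+K'-1$, while the controls have $K$ and $K+K'$.
A match requires $K'=1$, so the overlap never exceeds one, although $n-t=n/2$.
Part 2 of Theorem~\ref{thm:overlap} therefore needs an undirected network.\qed
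\end{example}

\section{Discussion}\label{sec:disc}

When units share an interference function up to weakly correlated deviations, the degrees and spectrum of an undirected network have little bearing on how well the direct effect can be estimated.
Up to logarithms, the effective sample size is the number of units outside the largest twin class.
Exact unbiasedness costs at most a logarithm in the rate when twin classes are bounded, and can rule out uniform consistency when they are large.

Two gaps remain: the factor $\log^2(n-t+1)$ in Theorem~\ref{thm:minimax}, and the logarithm in part 1 of Theorem~\ref{thm:unbiased}.
Part 2 of that theorem shows that, on twin-free networks, the second comes from covering the last small fraction of the units.
Our constants are far too large to guide a particular experiment, but $J(\bz)$ can be computed for any candidate allocation, and Proposition~\ref{prop:reduce} then gives a usable bound.
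The unbiased design is defined by linear programs of exponential size, and we do not have an efficient algorithm for it.

Finally, the shared function depends only on the number of treated neighbors.
If it may also depend on the degree, as it does when the fraction of treated neighbors matters, there can be nearly as many strata as units.
Our pigeonhole step then fails, and a different description of the network will be needed.

\appendix

\section{The Switching Lemma}\label{app:switch}

\subsection{A Maximal Inequality}

Write $\mu=\mu_T$.
For $\theta\in[0,1]$, let $P_\theta$ be the Markov operator on $\{0,1\}^T$ that selects each coordinate independently with probability $\theta$ and redraws it from the Bernoulli$(q)$ distribution.
The following is a case of the inequality of \citet{Stein} and \citet{Rota}.

\begin{lemma}\label{lem:max}
For every $f\ge0$, $\|\sup_\theta P_\theta f\|_{L^2(\mu)}\le2\|f\|_{L^2(\mu)}$.
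\end{lemma}

\begin{proof}
Let $\bz\sim\mu$, and let $U_k$, $k\in T$, be independent uniform variables on $[0,1]$, independent of $\bz$.
Let $f_\theta(\bz,U)$ be the average of $f$ under $\mu$ over the coordinates with $U_k\le\theta$, the others being held at their values in $\bz$.
Given $U$, this is a reverse martingale with finitely many steps.
Doob's inequality gives $\Ex\sup_\theta f_\theta^2\le4\Ex f^2$.
Since $P_\theta f(\bz)=\Ex[f_\theta\mid\bz]\le\Ex[\sup_\theta f_\theta\mid\bz]$, Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:switch}}

Put $B_i=\Nc_i\cap T$ and $\rho(i,j)=|B_i\triangle B_j|$, which is a metric on $S$.
A control unit $i$ has treated degree $\bz(B_i)$.
Fix an integer $D_0\ge250$ such that
\begin{equation}\label{eq:D0}
\sum_{D>D_0}D^4e^{-q^2D/2}\le\frac1{40},
\end{equation}
and set $\eta=q^{3D_0+4}/7$.

\paragraph{Step 1: four nearby units.}
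Suppose that some unit of $S$ has three others within distance $D_0$.
Let $F$ consist of these four units and of the points that lie in some but not all of their sets $B_i$.
Then $|F|\le3D_0+4$.
Draw $\bx$ from $\mu$ and set its coordinates in $F$ to zero.
The four units have a common treated degree $d$ under $\bx$.
One of the following cases applies.

\begin{enumerate}
\item Two of them, $i$ and $j$, are not adjacent.
Take $\by=\bx+\be_i$, $\by'=\bx+\be_j$ and $\bu=\be_i-\be_j$.
The common treated degree is $d$.

\item Two of them are adjacent, and there are $k\in B_i\setminus B_j$ and $k'\in B_j\setminus B_i$.
Then $k,k'\notin\{i,j\}$.
Take $\by=\bx+\be_i+\be_k$, $\by'=\bx+\be_j+\be_{k'}$ and $\bu=\be_i-\be_j$.
The common treated degree is $d+1$.

\item They form a clique and can be labeled so that $B_1\subsetneq B_2\subsetneq B_3\subsetneq B_4$.
Choose $k\in B_2\setminus B_1$ and $k'\in B_3\setminus B_2$.
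Neither is among the four units, which all lie in $B_1$.
Take
\[
\by=\bx+\be_2+\be_3+\be_k,\qquad \by'=\bx+\be_3+\be_4+\be_{k'},\qquad \bu=2\be_2-\be_1-\be_3 .
\]
Units $1,2,3$ have treated degree $d+2$ under both allocations, and $(a_1,a_2,a_3)=(0,2,0)$.
\end{enumerate}

In each case we have a switch.
Each of $\by$ and $\by'$ has the law of $\mu$ conditioned on fixed values in $F$, so it lies in a given $E_i$ with probability at most $q^{-|F|}\eta\le1/7$.
There are at most six such events to avoid, and the lemma follows.

We may now assume that each unit has at most two others within distance $D_0$.
A greedy choice gives $S_1\subseteq S$ of size $m\ge|S|/3$ in which all distances exceed $D_0$.
Note that $m\ge3$ and $|T|\le24m$.

\paragraph{Step 2: many balanced pairs share a treated degree.}
Say that $i\in S_1$ is \emph{$D$-crowded} if at least $D^4$ units of $S_1$ lie within distance $D$ of it, and \emph{crowded} if this holds for some integer $D>D_0$.
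Divide $S_1$ into strata: the uncrowded units form one stratum, and the crowded units are grouped by the value of $|B_i|$.
Given $\bz$, divide the control units of each stratum into nonempty \emph{cells} by treated degree.

The uncrowded stratum has at most $\bz(T)+1$ cells.
To count the others, fix $D>D_0$ and take a maximal set of $D$-crowded units with mutual distances greater than $2D$.
Their balls of radius $D$ are disjoint, so there are at most $m/D^4$ of them.
Every $D$-crowded unit $i$ is within distance $2D$ of one of them, say $l$.
Then $|B_i|$ is within $2D$ of $|B_l|$, and $\bz(B_i)$ is within $2D$ of $\bz(B_l)$.
These two numbers determine the cell of a crowded control.
The number of crowded cells is therefore at most
\[
\sum_{D>D_0}\frac{m(4D+1)^2}{D^4}\le\frac{25m}{D_0}\le\frac m{10}.
\]
At least $m-\bz(T)$ units of $S_1$ are controls.
Summing over the cells $\mathcal C$ at $\bz\sim\mu$,
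\begin{equation}\label{eq:excess}
\Ex\sum_{\mathcal C}(|\mathcal C|-1)\ge0.9m-2q|T|-1\ge0.852m-1\ge m/2 .
\end{equation}

Let $W(\mathcal C)$ count the units in the stratum of $\mathcal C$, treated or not, whose treated degree is within $2$ of that of $\mathcal C$.
Then $W(\mathcal C)\ge|\mathcal C|$ and $\sum_{\mathcal C}W(\mathcal C)\le5m$.
Define a measure on triples by
\[
\nu(\bz,i,j)=\mu(\bz)/W(\mathcal C)\quad\text{if $i\ne j$ lie in the same cell $\mathcal C$ at $\bz$,}
\]
and $\nu=0$ otherwise.
It is symmetric in $i$ and $j$.
By the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:excess}, its total mass is
\begin{equation}\label{eq:mass}
\Ex\sum_{\mathcal C}\frac{|\mathcal C|(|\mathcal C|-1)}{W(\mathcal C)}
\ge\frac1{5m}\,\Ex\Big\{\sum_{\mathcal C}(|\mathcal C|-1)\Big\}^2\ge\frac m{20}.
\end{equation}

Call a pair \emph{balanced} if $B_i\setminus B_j$ and $B_j\setminus B_i$ each have at least $\rho(i,j)/4$ elements.
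Pairs in a crowded stratum are balanced, because $|B_i|=|B_j|$.
For an unbalanced pair at distance $D$, the difference $\bz(B_i)-\bz(B_j)$ is a sum of $D$ independent terms, each with range of length one.
Its mean exceeds $qD/2$ in absolute value.
By Hoeffding's inequality it is zero with probability at most $e^{-q^2D/2}$.
An uncrowded unit has fewer than $D^4$ units of $S_1$ at distance $D$.
So by~\eqref{eq:D0}, the triples with an unbalanced pair have $\nu$-mass at most $m/40$.

\paragraph{Step 3: keeping away from the excluded allocations.}
Let
\[
E_i^*=\Big\{\bx:\sup_\theta P_\theta\mathbf 1_{E_i}(\bx)>q/512\Big\}.
\]
Taking $\theta=0$ shows that $E_i\subseteq E_i^*$.
Lemma~\ref{lem:max} and Markov's inequality give $\mu(E_i^*)\le2^{20}\eta/q^2$.

Fix $i$ and $\bx$.
The triples $(\bz,i,j)$ with $\bz+\be_i=\bx$ have total mass at most $\mu(\bx)/q$, since $W(\mathcal C)\ge|\mathcal C|$ and $\mu(\bz)\le\mu(\bx)/q$.

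The same bound holds for the triples $(\bz,i,j)$ with $\bz+\be_j=\bx$.
To see this, let $\mathcal J$ be the set of $j$ with $x_j=1$ and $\nu(\bx-\be_j,i,j)>0$.
All of $\mathcal J$ lies in the stratum of $i$, and for $j\in\mathcal J$,
\[
d_j^{\bx}=d_j^{\bx-\be_j}=d_i^{\bx-\be_j}\in\{d_i^{\bx}-1,\ d_i^{\bx}\}.
\]
Changing one treatment moves each treated degree by at most one.
So at $\bx-\be_j$, every member of $\mathcal J$ has treated degree within $2$ of that of $j$, and the cell containing $i$ and $j$ has $W\ge|\mathcal J|$.
Each of the $|\mathcal J|$ triples therefore has mass at most $\mu(\bx)/(q|\mathcal J|)$.

Sum these two bounds over $i\in S_1$ and $\bx\in E_i^*$, and use the symmetry of $\nu$.
The triples for which $\bz+\be_i$ or $\bz+\be_j$ lies in $E_i^*\cup E_j^*$ have mass at most $2^{22}m\eta/q^3<m/40$.
By \eqref{eq:mass}, there are an allocation $\bz$ and a balanced pair of controls $i,j$, with a common treated degree $d$, such that
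\begin{equation}\label{eq:good}
\bz+\be_i,\ \bz+\be_j\notin E_i^*\cup E_j^* .
\end{equation}

\paragraph{Step 4: building the switch.}
Take $\bu=\be_i-\be_j$.
If $i$ and $j$ are not adjacent, then $\by=\bz+\be_i$ and $\by'=\bz+\be_j$ complete the proof.

Otherwise put $A=B_i\setminus B_j$, $A'=B_j\setminus B_i$ and $\rho=\rho(i,j)$.
Neither set contains $i$ or $j$, and $\bz(A)=\bz(A')$.
Choose two coordinates at random, as follows.
\begin{itemize}
\item If $\bz(A)\ge\rho/8$, let $k$ be uniform on the treated units of $A'$, and $k'$ on the treated units of $A$.
\item If $\bz(A)<\rho/8$, let $k$ be uniform on the controls in $A$, and $k'$ on the controls in $A'$.
\end{itemize}
Since the pair is balanced, each choice is from at least $\rho/8$ candidates.
Flip coordinate $k$ of $\bz+\be_i$ and coordinate $k'$ of $\bz+\be_j$.
In both resulting allocations, $i$ and $j$ have treated degree $d$ in the first case and $d+1$ in the second.

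The two allocations agree with $\bz$ outside $F=A\cup A'\cup\{i,j\}$.
Redraw each coordinate of $T\setminus F$ independently with probability $\theta=1/(2\rho)$, using the same draws in both, and call the results $\by$ and $\by'$.
A unit in $T\setminus F$ is adjacent to both of $i,j$ or to neither.
The four treated degrees therefore change by the same amount, and $(\by,\by',\bu)$ is a switch.

Compare the law of $\by$ with $P_\theta(\bz+\be_i,\cdot)$.
Under both, the coordinates in $F$ are independent of the others, and the others have the same distribution.
Each possible pattern of $\by$ on $F$ has probability at most $8/\rho$.
It differs from $\bz+\be_i$ in one of $\rho+2$ coordinates, so under $P_\theta$ it has probability at least $\theta q(1-\theta)^{\rho+1}\ge q/(8\rho)$.
Hence, for $l\in\{i,j\}$, \eqref{eq:good} gives
\[
\Pr(\by\in E_l)\le\frac{64}{q}\,P_\theta\mathbf 1_{E_l}(\bz+\be_i)\le\frac18 .
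\]
The same holds for $\by'$, starting from $\bz+\be_j$.
With probability at least $1/2$, neither allocation lies in $E_i\cup E_j$.\qed

\section{Overlap}\label{app:overlap}

Given $m$ distinct sets, there are at most $m-1$ points on which their restrictions remain distinct \citep{Bondy}.
Indeed, while two restrictions agree, adding a point that separates them increases the number of distinct restrictions.
So any set $S$ of pairwise non-twin units has a \emph{separating set}: a set $T\supseteq S$ with $|T|\le2|S|$ for which the sets $\Nc_i\cap T$, $i\in S$, are distinct.
We also note that, since $g$ is undirected, every closed neighborhood is a union of twin classes.

\subsection{Many Twin Classes}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}, part 1]
Let $S$ contain one unit from each class, and let $T$ be a separating set.
If $\kappa<18$, choose non-adjacent $i,j\in S$, which exist because $g$ is not complete.
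The allocation $\be_i$ has overlap at least one and probability at least $q^{36}$, which suffices.

Suppose that $\kappa\ge18$.
Let $E_i$ be the set of allocations in $\{0,1\}^T$ with $n_{z_i,d}\le n_{1-z_i,d}$, where $d=d_i^{\bz}$.
Then $\sum_{i\in S}\mathbf 1_{E_i}\le2M$.
In any switch, $\supp\bu$ contains a treated unit and a control with the same treated degree under $\by$.
So $\by\in E_i$ for one of them.

If at least $\kappa/2$ units of $S$ had $\mu_T(E_i)\le\eta$, Lemma~\ref{lem:switch} applied to those units would contradict this.
Hence $\Ex M\ge\eta\kappa/4$ under $\mu_T$.
Since $M\le|T|\le2\kappa$, it follows that $\mu_T\{M\ge\eta\kappa/8\}\ge\eta/16$.
\end{proof}

\subsection{Large Twin Classes}

\begin{lemma}\label{lem:pairs}
Every undirected graph on $m\ge2$ vertices has an induced subgraph containing at least $m/30$ disjoint pairs of vertices, each pair having equal degrees in that subgraph.
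\end{lemma}

\begin{proof}
Let $k=\lfloor m/2\rfloor\ge m/3$ and keep only $2k$ vertices.
Let $r$ be the largest number of such pairs in an induced subgraph.
Any two vertices show that $r\ge1$.
An induced subgraph on $v$ vertices has at least $v-2r$ distinct degrees.
So the sorted degrees $\delta_1\le\dots\le\delta_{2k}$ have at most $2r$ consecutive ties, and $\delta_{a+k}-\delta_a\ge k-2r$ for $a\le k$.

Let $H$ and $L$ be the upper and lower halves in this order, spanning $e(H)$ and $e(L)$ edges.
Summing over $a$ gives $2e(H)-2e(L)\ge k(k-2r)$.
The nonnegative integers $k-1-\deg_H(x)$, $x\in H$, therefore sum to less than $2rk$.
They take at least $k-2r$ distinct values.
If $r\le k/10$, then $k\ge10$ and their sum is at least
\[
(k-2r)(k-2r-1)/2\ge0.28k^2>2rk,
\]
a contradiction.
Thus $r>k/10\ge m/30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}, part 2]
Let the class sizes be $s_1\ge\dots\ge s_\kappa$, and put $N=n-t$, so that $\kappa\le N+1$.
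Choose $m\in\{2,\dots,\kappa\}$ to maximize $ms_m$, and write $s=s_m$.
Then
\begin{equation}\label{eq:harmonic}
N=\sum_{a=2}^\kappa s_a\le ms\sum_{a=2}^\kappa\frac1a\le ms\log(N+1).
\end{equation}
If $s\le3$, part 1 gives overlap at least $c\kappa\ge cms/3$, which suffices.

Let $s\ge4$ and $h=\lfloor s/2\rfloor$, so that $h-1\ge s/5$.
Fix a representative of every class, and apply Lemma~\ref{lem:pairs} to the representatives of the $m$ largest classes.
Treat $h$ units in each class represented in the resulting subgraph, and no other units.
Define the \emph{count} of a class to be the common value of $\bz(\Nc_i)$ among its members.
A class of degree $\delta$ in the subgraph has count $h(1+\delta)$.
So there are at least $m/30$ disjoint pairs of classes with equal counts.

For each pair choose a representative, of any class, in the symmetric difference of the two closed neighborhoods.
Let $Q$ be the set chosen, so $|Q|\le m/2$.
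Draw $j$ uniformly from $\{1,\dots,L\}$, where $L=\lceil\log_2m\rceil$, and flip the treatment of each unit of $Q$ independently with probability $2^{-j}$.
Suppose that the symmetric difference for a given pair contains $a\ge1$ units of $Q$.
For the value of $j$ with $2a\le2^j<4a$, exactly one of them is flipped with probability
$a2^{-j}(1-2^{-j})^{a-1}\ge1/8$.
Hence in some resulting allocation, at least $m/(240L)$ pairs have counts that differ by exactly one.

At most one unit per class was flipped, so each paired class has at least $h-1$ treated units and $h-1$ controls.
In a pair whose counts differ by one, the treated units of the class with the larger count have the same treated degree as the controls of the other class.
The overlap is therefore at least $ms/(1200L)$.
The claim follows from \eqref{eq:harmonic} and $m\le N+1$.
\end{proof}

\section{The Unbiased Design}\label{app:unbiased}

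\subsection{Packing Switches}

Put $\Lambda=12/\eta$.

\begin{lemma}\label{lem:pack}
Let $S$ be a set of $m\ge36$ pairwise non-twin units with separating set $T$, and let $r_i\in(0,1]$ for $i\in S$.
There are masses $x_s\ge0$ on the switches with $\supp\bu\subseteq S$ and $\by,\by'\in\{0,1\}^T$ such that
\begin{align}
\sum_sx_sa_i(s)&\le r_i &&\text{for all }i\in S,\label{eq:demand}\\
\ell_i(\bz):=\sum_{s:\ i\in\supp\bu,\ \bz\in\{\by,\by'\}}x_s&\le\Lambda\mu_T(\bz) &&\text{for all }i\in S\text{ and all }\bz,\label{eq:load}
\end{align}
with equality in \eqref{eq:demand} for at least half of the units.
\end{lemma}

\begin{proof}
There are finitely many switches, and \eqref{eq:switch} and \eqref{eq:demand} imply $\sum_sx_s\le m/2$.
So there is a feasible choice that maximizes $\sum_sx_s$.
Let $E_i$ be the set of $\bz\in\{0,1\}^T$ at which \eqref{eq:load} is an equality.
A switch involves at most three units and two allocations, so
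\[
\Lambda\sum_i\mu_T(E_i)\le\sum_{i,\bz}\ell_i(\bz)\le6\sum_sx_s\le3m .
\]
Thus at most $m/4$ units have $\mu_T(E_i)>\eta$.

Suppose that \eqref{eq:demand} is strict for more than $m/2$ units.
Then the set $S'$ of those among them with $\mu_T(E_i)\le\eta$ has $|S'|\ge m/4\ge9$ and $|T|\le8|S'|$.
Lemma~\ref{lem:switch} gives a switch supported in $S'$ that enters no tight constraint.
Its mass can be increased, contradicting maximality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbiased}}

\paragraph{Construction.}
Partition $[n]$ into $t$ nonempty groups of pairwise non-twin units, of sizes $n_1,\dots,n_t$.
Give each unit a demand $r_i=1$, and call it active while its demand is positive.
As long as a group has at least $36$ active units, apply Lemma~\ref{lem:pack} to them and subtract $\sum_sx_sa_i(s)$ from each demand.
Call each application a \emph{stage}.
A stage at least halves the number of active units in its group.
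By concavity of the logarithm, the number of stages is at most
\begin{equation}\label{eq:stages}
\sum_{a=1}^t\log_2n_a\le t\log_2(n/t).
\end{equation}
At most $35t$ units remain active at the end.

For a stage $k$ with masses $x_s$, define
\[
b_k(\bz)=\frac1n\sum_{s:\ \bz\in\{\by,\by'\}}x_s,\qquad
\bv_k(\bz)=\frac1n\sum_{s:\ \by=\bz}x_s\bu-\frac1n\sum_{s:\ \by'=\bz}x_s\bu .
\]
For each remaining active unit $i$, with remaining demand $r_i$, add one more index $k$ and set
\[
b_k(\be_i)=b_k(\mathbf 0)=\frac{r_i}{2n},\qquad \bv_k(\be_i)=-\bv_k(\mathbf 0)=\frac{r_i}{n}\be_i,
\]
with both functions zero elsewhere.
In all cases $\bv_k$ vanishes where $b_k$ does.
The design and, on its support, the weights are
\[
p(\bz)=\sum_kb_k(\bz),\qquad \bw(\bz)=\frac1{p(\bz)}\sum_k\bv_k(\bz).
\]

\paragraph{Unbiasedness.}
Let $\lambda_{k,i}$ be the part of the demand of unit $i$ that is met by index $k$, so that $\sum_k\lambda_{k,i}=1$.
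By \eqref{eq:switch} for a stage, and by $Y_i(\be_i)-Y_i(\mathbf 0)=\beta_i$ for a remaining unit,
\begin{equation}\label{eq:unb}
\sum_{\bz}b_k(\bz)=\frac1n\sum_i\lambda_{k,i},\qquad
\sum_{\bz}\bv_k(\bz)^TY(\bz)=\frac1n\sum_i\lambda_{k,i}\beta_i .
\end{equation}
Summing over $k$ shows that $p$ is a probability distribution and that the estimator is unbiased for all parameters in~\eqref{eq:sania}.

For a stage, the entries of $\bv_k(\bz)$ sum to zero at each treated degree.
For a remaining unit, the only nonzero entry is at treated degree zero.
This proves the invariance claim.

\paragraph{Variance.}
The variance over the design is at most the mean square distance from $\beta$.
Also, $\bw(\bz)$ is a convex combination of the vectors $\bv_k(\bz)/b_k(\bz)$, with coefficients $b_k(\bz)/p(\bz)$.
By Jensen's inequality, the integrated variance is at most $\sum_kV_k$, where
\[
V_k=\sum_{\bz:\ b_k(\bz)>0}b_k(\bz)\,\Ex_\pi\left(\frac{\bv_k(\bz)^TY(\bz)}{b_k(\bz)}-\beta\right)^2 .
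\]

For a stage with separating set $T$, the definition of a switch gives $\bv_k(\bz)^T\bz=b_k(\bz)$.
The expression in parentheses is therefore $\bv_k(\bz)^T\epsilon(\bz)/b_k(\bz)$.
Moreover $\|\bv_k(\bz)\|_1\le4b_k(\bz)$, and \eqref{eq:load} gives $\|\bv_k(\bz)\|_\infty\le2\Lambda\mu_T(\bz)/n$.
Hence
\begin{equation}\label{eq:stagevar}
V_k\le\sigma^2\sum_{\bz:\ b_k(\bz)>0}\frac{\|\bv_k(\bz)\|_1\,\|\bv_k(\bz)\|_\infty}{b_k(\bz)}\le\frac{8\Lambda\sigma^2}{n}.
\end{equation}

For a remaining unit $i$, the expression in parentheses is $\pm\{2\alpha+\beta+2\epsilon_i(\bz)\}$.
So $V_k\le\{2\Ex_\pi(2\alpha+\beta)^2+8\sigma^2\}/n$.
With \eqref{eq:stages}, the integrated variance is at most
\[
\frac tn\Big\{8\Lambda\sigma^2\log_2(n/t)+280\sigma^2+70\,\Ex_\pi(2\alpha+\beta)^2\Big\},
\]
which proves part 1.

\paragraph{Part 2.}
Here there is one group.
Stop as soon as at most $\delta n$ units are active, and add no indices for those units.
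Since $\delta n\ge36$, every stage before then is allowed, and there are at most $\lceil\log_2(1/\delta)\rceil$ of them.
Let $\lambda_i=\sum_k\lambda_{k,i}$ and $\bar\lambda=n^{-1}\sum_i\lambda_i\ge1/2$.
Use the design $\bar\lambda^{-1}\sum_kb_k$ and the weights $\sum_k\bv_k/\sum_kb_k$.
By \eqref{eq:unb} the estimator is unbiased for $\sum_i\lambda_i\beta_i/\sum_i\lambda_i$.
By the same use of Jensen's inequality and \eqref{eq:stagevar}, its integrated variance is at most
\[
\frac1{\bar\lambda}\sum_kV_k\le\frac{16\Lambda\sigma^2\lceil\log_2(1/\delta)\rceil}{n}.
\]
This completes the proof.\qed

\end{document}
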